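# A Two-Inequality Proof of Convergence for the Generalized Cutting Plane Method with Dual Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subgradient of a convex function yields an affine minorant, and the Kelley algorithm minimizes maxima of such minorants. The generalized cutting plane method does the same with minorants built from a coupling $c$. Rakotomandimby, Chancelier, De Lara and Le Franc proved that it converges on a compact subset of a metric space, when $c$ is finite and lower semicontinuous in the primal variable and the selected $c$-subgradients satisfy a pointwise locally equicontinuous property. We give a short proof of their theorem under the same assumptions. The convergence argument consists of two inequalities, one from a cut at a cluster point of the iterates and one from a cut at a nearby iterate. It shows that every cluster point is optimal. The same inequalities give convergence of the objective values along the whole sequence, and finite termination for the pseudonorm $\ell_0$ on a compact subset of the unit sphere when the selected subgradients are bounded.

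**Keywords** cutting plane method; generalized convexity; $c$-subdifferential; dual selector; pseudonorm $\ell_0$

## 1 Introduction

In convex analysis, a subgradient provides an affine function that lies below the objective and touches it at one point. A cutting plane method collects such *cuts*, minimizes their maximum, and adds a cut at the minimizer. The scheme still makes sense when the bilinear pairing is replaced by an arbitrary coupling, in which case the cuts need not be affine.

The convex method is due to Cheney and Goldstein [2] and to Kelley [4]. Piyavskii [7] and Norkin [5] used nonaffine touching minorants in global optimization. Pallaschke and Rolewicz [6, Theorem 9.1.1] and Rubinov [9, Propositions 9.2, 9.3] obtained convergence results in abstract convexity. Rakotomandimby, Chancelier, De Lara and Le Franc [8, Theorem 2] then allowed lower semicontinuous cuts, and required equicontinuity only locally and only for selected subgradients. This lets them treat the pseudonorm $\ell_0$.

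The only proof we know at this level of generality is the one in [8]. It establishes lower semicontinuity of the objective through conjugacy, introduces the best values found so far, closes the gap by contradiction, and extracts a second subsequence. Shorter proofs exist for more regular cuts, such as the convex one in Bertsekas [1, §4.1] and the one for uniformly Lipschitz cuts by Gutiérrez and Nevanlinna [3, Theorem 5.1]. These take two successive limits along a subsequence and then invoke continuity or semicontinuity of the objective.

**Contributions.** We prove [8, Theorem 2] at full strength, as Theorem 2 below. The simplification comes from using a cut at the cluster point itself, although the algorithm may never generate that cut. No preliminary study of the objective is then needed, and the existence of a minimizer is part of the conclusion. Proposition 3 and Corollary 4 are by-products and play no role in the proof.

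The ingredients are classical. Testing an old cut at a nearby later iterate goes back to [2, 4], and is also the key step in [1, 3, 8]. Our other inequality is the pointwise form of the familiar fact that subdifferentiability implies lower semicontinuity. The counting in Proposition 3 is the usual pigeonhole argument of global optimization, as in [10, §2.4]. What we add is the direct combination of the two inequalities.

Our statements about [8] refer to its preprint of December 27, 2024, as we have not seen the text of the journal version. We describe [6, 9] following [8], and [1, 2, 4, 5, 7] from memory. No proof below relies on any of these works.

**Notations and basic definitions.** In a metric space, $B(x,\eta)$ is the closed ball with center $x$ and radius $\eta$, and lsc stands for lower semicontinuous. A *cluster point* of a sequence is the limit of one of its subsequences. For a set-valued mapping $Y$, we write $Y(U)=\bigcup_{u\in U}Y(u)$. We use two textbook facts about a nonempty compact metric space: every sequence in it has a cluster point, and a maximum of finitely many real-valued lsc functions attains its minimum on it.

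**Notions in generalized convexity.** Given nonempty sets $\mathcal X$ and $\mathcal Y$, a *finite coupling* is a function $c\colon\mathcal X\times\mathcal Y\to\mathbb R$. The *$c$-subdifferential* of $h\colon\mathcal X\to\mathbb R$ at $x\in\mathcal X$ is the set $\partial_c h(x)$ of those $y\in\mathcal Y$ for which

$$
h(x)+c(x',y)-c(x,y)\le h(x')\,,\quad\forall x'\in\mathcal X\,. \tag{1}
$$

The left-hand side, as a function of $x'$, is a *cut at $x$*. The function $h$ is *$c$-subdifferentiable on* $X\subset\mathcal X$ when $\partial_c h(x)$ is nonempty for each $x\in X$.

**Outline.** Sect. 2 contains the theorem, its proof and a counting version. Sect. 3 applies the latter to $\ell_0$. Appendix A compares the proof with earlier ones.

## 2 Convergence of the generalized cutting plane method

We prove the convergence theorem in §2.1. In §2.2, we reuse its two inequalities to count the iterations at which the optimality gap is large.

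### 2.1 Convergence theorem with $c$-dual selectors

**Definition 1** ([8]) *Let $h$ be $c$-subdifferentiable on $X$. A $c$-dual selector of $\partial_c h$ on $X$ assigns to each $x\in X$ a nonempty set $Y(x)\subset\partial_c h(x)$.*

**Theorem 2** ([8, Theorem 2]) *Let $X$ be a nonempty compact subset of a metric space $\mathcal X$, and let $\mathcal Y$ be a nonempty set. Let $c\colon\mathcal X\times\mathcal Y\to\mathbb R$ be such that $c(\cdot,y)$ is lsc for each $y\in\mathcal Y$. Let $h\colon\mathcal X\to\mathbb R$ be $c$-subdifferentiable on $X$, with $c$-dual selector $Y$, and set $h^*=\inf_X h$. Assume the pointwise locally equicontinuous property: for all $\varepsilon>0$ and $x\in X$, there is $\eta>0$ such that*

$$
|c(x',y)-c(x,y)|\le\varepsilon\,,\quad\forall x'\in B(x,\eta)\cap X\,,\ \ \forall y\in Y\big(B(x,\eta)\cap X\big)\,. \tag{2}
$$

*Starting from any $x^0\in X$, choose successively, for $i\ge1$, any $y^{i-1}\in Y(x^{i-1})$ and any*

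$$
(x^i,z^i)\in\mathop{\arg\min}_{(x,z)\in X\times\mathbb R}\Big\{z \;:\; z\ge h(x^j)+c(x,y^j)-c(x^j,y^j)\,,\ \ 0\le j<i\Big\}\,. \tag{3}
$$

*Then the $\arg\min$ in (3) is never empty and, whatever the choices made,*

- *$\{z^i\}_{i\ge1}$ is nondecreasing and converges to $h^*$;*
- *$\{x^i\}_{i\ge0}$ has a convergent subsequence, and the limit of every such subsequence belongs to $\arg\min_X h$.*

**Proof.** First, problem (3) amounts to minimizing over the compact set $X$ the maximum $g^i$ of the $i$ cuts that appear in it. These cuts are finite and lsc, so a solution exists, and $z^i=\min_X g^i$. By (1), we have $g^i\le g^{i+1}\le h$, hence $z^i\le z^{i+1}\le h^*$.

Second, by compactness, $\{x^i\}_{i\ge0}$ has a cluster point. Let $x^*\in X$ be any one, and pick $y^*\in Y(x^*)$. Given $\varepsilon>0$, take $\eta$ as in (2) at $x=x^*$, and take indices $j<i$ with $x^j,x^i\in B(x^*,\eta)$. Property (2) applies to both $y^*$ and $y^j$, so that

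$$
h(x^*)\ \overset{(1)}{\le}\ h(x^j)+c(x^*,y^*)-c(x^j,y^*)\ \overset{(2)}{\le}\ h(x^j)+\varepsilon\,, \tag{4a}
$$

$$
h(x^j)\ \overset{(3)}{\le}\ z^i+c(x^j,y^j)-c(x^i,y^j)\ \overset{(2)}{\le}\ z^i+2\varepsilon\,, \tag{4b}
$$

where the last step compares each of $c(x^j,y^j)$ and $c(x^i,y^j)$ with $c(x^*,y^j)$. Thus $h(x^*)\le\sup_k z^k+3\varepsilon$ for every $\varepsilon>0$, and therefore

$$
h^*\le h(x^*)\le\sup_k z^k\le h^*\,.
$$

All these quantities are equal, which proves both assertions. □

### 2.2 Convergence of the objective values along the whole sequence

Inequalities (4a) and (4b) only need points that are close to one another. We may therefore put an iterate in the place of $x^*$.

**Proposition 3** *Under the assumptions of Theorem 2, consider any sequences generated by (3). Let $\delta>0$, and suppose that $X$ is the union of sets $U_1,\dots,U_N$ such that, for each $k$,*

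$$
c(u,y)-c(v,y)\le\delta\,,\quad\forall u,v\in U_k\,,\ \ \forall y\in Y(u)\,. \tag{5}
$$

*Then $h(x^i)-z^i\le2\delta$ for all but at most $N-1$ indices $i\ge1$. Such a finite cover exists for every $\delta>0$, and consequently $h(x^i)\to h^*$.*

**Proof.** At most $N$ indices mark the first visit of the iterates to one of the sets $U_k$, and $0$ is among them. For any other index $i$, there are $k$ and $j<i$ with $x^j,x^i\in U_k$. We write (4a) and (4b) with $(x^i,y^i)$ in place of $(x^*,y^*)$, and use (5) in place of (2). This gives $h(x^i)\le h(x^j)+\delta\le z^i+2\delta$.

To obtain a cover, apply (2) with $\varepsilon=\delta/2$ at each $x\in X$. The resulting sets $B(x,\eta)\cap X$ satisfy (5). Each is a neighborhood of its center in $X$, so finitely many of them cover $X$. Since $z^i\le h^*\le h(x^i)$ and $\delta$ is arbitrary, we get $h(x^i)\to h^*$. □

## 3 Finite termination for sparse minimization problems

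Let $S$ be the Euclidean unit sphere of $\mathbb R^n$, and let $\ell_0(x)$ be the number of nonzero entries of $x$. On $S$, the Capra coupling used in [8] coincides with the scalar product. We therefore take $\mathcal X=S$, $\mathcal Y=\mathbb R^n$ and $c(x,y)=\langle x\mid y\rangle$.

**Corollary 4** *Let $X\subset S$ be nonempty and compact, and let $Y$ be a $c$-dual selector of $\partial_c\ell_0$ on $X$ such that $\|y\|\le M$ for all $y\in Y(X)$, where $M>0$. For any sequences generated by (3) with $h=\ell_0$, the test $\ell_0(x^i)-z^i<1$ fails for at most $(1+12M)^n$ indices $i\ge1$. Whenever it holds, $x^i$ minimizes $\ell_0$ over $X$.*

**Proof.** The functions $c(\cdot,y)$ are continuous, and they are $M$-Lipschitz for $y\in Y(X)$. So Theorem 2 and Proposition 3 apply.

Set $r=1/(6M)$, and take a maximal family of points of $X$ at mutual distances greater than $r$. The balls of radius $r/2$ around them are disjoint and lie in the ball of radius $1+r/2$ around the origin. Comparing volumes, the family has at most $(1+2/r)^n=(1+12M)^n$ points. By maximality, the balls of radius $r$ around these points cover $X$. Their intersections with $X$ satisfy (5) with $\delta=2rM=1/3$, so Proposition 3 gives the count.

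Finally, $z^i\le\min_X\ell_0\le\ell_0(x^i)$ and $\ell_0$ takes integer values. Hence the test implies $\ell_0(x^i)=\min_X\ell_0$. □

A bounded selector is constructed in the proof of [8, Proposition 8], when the nonzero entries of the points of $X$ are bounded away from zero. The bound above is exponential in $n$, and we make no claim of efficiency.

## 4 Conclusion

For a finite coupling that is lsc in the primal variable, a compact constraint set and a pointwise locally equicontinuous selector, convergence of the generalized cutting plane method follows from (4a) and (4b). The first bounds the objective at a cluster point by its value at a nearby iterate. The second bounds that value by a later lower bound. Lower semicontinuity of the coupling serves only to make the subproblems solvable.

## A Appendix

### A.1 Comparison with earlier proofs

The proof in [8] has five steps:

1. lower semicontinuity of $h$ on $X$ and existence of a minimizer, through the $c$-conjugate and Moreau's lower addition;
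2. solvability of the subproblems;
3. monotone limits of $z^i$ and of the record values $\min_{j\le i}h(x^j)$;
4. equality of these limits, by contradiction along a subsequence;
5. a second extraction, among the record points.

Our proof keeps step 2, the monotonicity of $z^i$ and the estimate behind step 4, which is (4b). The single line (4a) makes the rest unnecessary.

It also avoids a small gap in step 5, where the record points need not form a subsequence of the iterates. Take $\mathcal X=X=[0,1]$, $c(x,y)=xy$, $h(x)=x^2$ and $Y(x)=\{2x\}$. Then $x^0=0$, together with $x^i=2^{1-i}$ and $z^i=0$ for $i\ge1$, satisfies (3), and the record is attained only at index $0$.

Among the proofs we know, the closest to ours are those in [1, §4.1] and [3, Theorem 5.1]. They fix $j$, let $i\to\infty$ along a subsequence, let $j\to\infty$, and conclude from the regularity of the objective. As stated, neither covers Theorem 2, whose cuts need not be affine or Lipschitz. (The result in [3] is more general in other respects, as it allows an additive lsc term and inexact cuts.) Their argument can be adapted to Theorem 2 once $h$ has been shown to be lsc on $X$. The proof in §2.1 needs neither that preliminary step nor the iterated limit.

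### A.2 Summary table of the different proofs

| | [8, Theorem 2] | [3, Theorem 5.1] | Proof in §2.1 |
|---|---|---|---|
| cuts | lsc, with (2) | uniformly Lipschitz | lsc, with (2) |
| regularity of the objective established beforehand | lsc, by conjugacy | Lipschitz envelope | none |
| record values | yes | no | no |
| subsequences extracted | two | one | one |
| closing argument | contradiction | iterated limit | one pair $j<i$ for each $\varepsilon$ |
| points shown to be optimal | a limit of record points | all cluster points | all cluster points |

Table 1: Ingredients of three convergence proofs
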